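# Sharp Mini-batch Sizes for Nonconvex Stochastic ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex stochastic ADMM without variance reduction is usually analyzed with mini-batches of size $O(1/\epsilon)$, where $\epsilon$ bounds the squared KKT residual. We determine how large the batch must be for the linearized method of Huang and Chen on $\min_x f(x)+g(Ax)$, with smooth $f$ and noise of bounded variance. The answer depends on how the output is formed. If an iterate is returned together with its own multiplier, size $\Omega(1/\epsilon)$ is necessary however small the step size is, even on convex problems. Selecting the iterate with the smallest observed steps or residuals costs more. For $A=I$, possibly nonconvex $g$, and fixed parameters in a standard range, the batch size is then $\Theta(1/\epsilon^2)$ and the gradient complexity is $\Theta(1/\epsilon^3)$. A residual window of fixed length $k\ge2$ lowers these to $\Theta(\epsilon^{-1-1/k})$ and $\Theta(\epsilon^{-2-1/k})$. In contrast, if $g$ is Lipschitz and weakly convex and the multipliers are averaged, batch size one gives the optimal complexity $O(1/\epsilon^2)$, with no rank condition on $A$.

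## 1 Introduction

Stochastic gradient methods are the usual way to minimize a loss $f=\frac1n\sum_{i=1}^n f_i$ over a large data set. When the regularizer couples the coordinates, as the graph-guided fused lasso and the overlapping group lasso do, the problem takes the form
$$\min_x\ F(x):=f(x)+g(Ax).\tag{1}$$
The alternating direction method of multipliers (ADMM) [2] suits (1) because it needs only the proximal map of $g$. For convex problems, its stochastic version converges with one sample per iteration and decreasing step sizes [3].

For nonconvex $f$, Huang and Chen [1] studied the mini-batch method STOC-ADMM, using $O(1/\epsilon)$ iterations with batches of size $O(1/\epsilon)$. Later papers control the noise by variance reduction [4], [5], momentum [6] or adaptive batches [7]. These analyses bound the multipliers through a rank or range condition. In particular, the proof in [1] recovers $\lambda$ from $A^T\lambda$. This needs full row rank, which the matrix $[I;I]$ in its experiments lacks.

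The total of $O(1/\epsilon^2)$ samples cannot be improved under bounded variance alone [8]. Less is known about the batch size. Huang, Chen and Lu [9, Theorem 17] state a divergence condition for stochastic ADMM with a constant step and sufficiently large noise. Gao, Rodomanov and Stich [10] prove a noise floor for the proximal stochastic gradient method and remove it by momentum. Other methods reach $O(1/\epsilon^2)$ with small batches, including stochastic subgradient methods [11] and smoothed primal-dual methods for polyhedral constraints [12]. We know of no such guarantee for the unmodified ADMM iteration.

The output rule is a second issue. Ghadimi and Lan [13] return a random iterate or validate candidates on fresh samples. ADMM codes normally rely on observed residuals [2], and Theorem 1 of [1] is stated for the iterate with the smallest steps. Empirical tests can be passed by noise alone [14], but we know of no sharp bound on the resulting cost. This leaves two questions:

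1. *Can a small or decreasing step size replace the large mini-batch?*
2. *What does it cost to select the output from the observed residuals?*

We answer both for the linearized STOC-ADMM. There are three contributions.

1. We give a convex example on which every multiplier has squared error at least $\sigma^2/(2M)$ with high probability, where $M$ is the batch size. Such an example exists for every fixed penalty and every nonincreasing step sequence (Theorem 1).
2. For $A=I$ and fixed parameters satisfying (4) below, we prove matching upper and lower bounds for selection by residuals. The computable form of the rule in [1] has gradient complexity $\Theta(1/\epsilon^3)$, and so does the usual ADMM residual (Theorem 2). Longer windows approach the optimal exponent (Theorem 3).
3. For Lipschitz, weakly convex $g$ and arbitrary $A$, we prove that averaging the multipliers gives the optimal sample complexity with $M=1$ (Theorem 4).

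Table 1 collects the results.

**Table 1.** Batch size and number of component gradients (IFO calls) as $\epsilon\to0$, with all other constants fixed. The first three rows assume $A=I$ and (4), and allow nonconvex $g$. The last row allows any $A$ and assumes that $g$ is Lipschitz and weakly convex.

| Output | Batch size | IFO | Source |
|---|---|---|---|
| Random iterate | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ | [1], Theorem 1 |
| Smallest steps or residuals | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-3})$ | Theorem 2 |
| Smallest window of length $k\ge2$ | $\Theta(\epsilon^{-1-1/k})$ | $\Theta(\epsilon^{-2-1/k})$ | Theorem 3 |
| Averaged multiplier | $1$ | $\Theta(\epsilon^{-2})$ | Theorem 4, [8] |

### 1.1 Notations

Norms are Euclidean or spectral, and $\partial g$ is the Fréchet subdifferential. The letter $C$ stands for absolute constants. We rescale $g$ so that $\|A\|\le1$. We write $G_t$ for the mini-batch gradient, and
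$$e_t=G_t-\nabla f(x_t),\qquad d_t=x_{t+1}-x_t,\qquad v=\sigma^2/M.$$

## 2 STOC-ADMM with an Arbitrary Iterate as Output

In this section we recall the method and bound the error of all its iterates from below. With the constraint $Ax=y$, the augmented Lagrangian of (1) is
$$\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\frac\rho2\|Ax-y\|^2.$$
Algorithm 1 is the inexact Uzawa form of the method in [1], which is the form used in its experiments. Our step size $\tau$ is $\eta/r$ in the notation of [1].

**Algorithm 1** (linearized STOC-ADMM). Given $x_0$, $\lambda_0=0$, a batch size $M$, and $\rho,\tau>0$ with $\rho\tau\le1$, repeat for $t=0,\dots,T-1$:

1. Draw $M$ independent uniform indices, and let $G_t$ be the mean of their gradients at $x_t$.
2. Choose $y_{t+1}\in\arg\min_y\mathcal L_\rho(x_t,y,\lambda_t)$, and set $\mu_t=\rho(Ax_t-y_{t+1})-\lambda_t$.
3. Set $x_{t+1}=x_t-\tau(G_t+A^T\mu_t)$.
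4. Set $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}-y_{t+1})$.

Steps 2 and 4 give
$$\mu_t\in\partial g(y_{t+1}),\qquad \lambda_{t+1}=-\mu_t-\rho Ad_t.\tag{2}$$

**Assumption 1.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz. The function $g$ is proper and lower semicontinuous, and step 2 has a solution.

**Assumption 3.** $F(x_0)-\inf F+\|\nabla f(x_0)\|^2/L\le\Delta$.

These assumptions are in force throughout. The last term in Assumption 3 accounts for the choice $\lambda_0=0$. Given the past, $e_t$ has mean zero and second moment at most $v$. Our upper bounds use nothing else about the noise.

**Definition 1.** A random triple is $\epsilon$-stationary if $\mathbb E R(x,y,\lambda)\le\epsilon$, where
$$R(x,y,\lambda)=\|\nabla f(x)-A^T\lambda\|^2+L^2\|Ax-y\|^2+\operatorname{dist}(-\lambda,\partial g(y))^2.$$

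This is the criterion of [1], up to factors that depend only on $L$. We write $R_t=R(x_t,y_t,\lambda_t)$.

### 2.1 Complexity Analysis for an Arbitrary Iterate

While $y_t$ rests at a kink of $g$, the pair $(x_t,\lambda_t)$ behaves as a damped oscillator driven by noise. A smaller step weakens the noise and the damping in the same proportion. The next lemma gives the resulting equilibrium.

**Lemma 1.** For $\alpha\in(0,1]$, let $\phi=\alpha/(4-3\alpha)$ and
$$U_\alpha=\begin{pmatrix}1-\alpha&\alpha\\ \alpha-1&1-\alpha\end{pmatrix},\qquad \Sigma_\alpha=\begin{pmatrix}0&0\\0&1/2\end{pmatrix}+\frac\phi2\begin{pmatrix}4&-2\\-2&1\end{pmatrix}.$$
Then $\Sigma_\alpha$ is nondecreasing in $\alpha$ in the semidefinite order, and
$$\Sigma_\alpha=U_\alpha\Sigma_\alpha U_\alpha^T+\alpha^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.\tag{3}$$

**Theorem 1.** Fix $M$, $T$, $\sigma>0$, $\rho>0$, $\pi\in(0,1)$, and deterministic step sizes $1/\rho\ge\tau_0\ge\tau_1\ge\cdots>0$. In sufficiently high dimension there is a problem with $A=I$, linear $f_i$ and $g=K\|\cdot\|$, whose starting point is within $\sqrt{2v}/\rho$ of a minimizer, such that with probability at least $1-\pi$,
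$$\|\nabla f(x_t)-\lambda_t\|^2\ge\frac{\sigma^2}{2M}\qquad\text{for all }t\le T.$$
The weight $K$ may depend on the step sizes. For a constant step $\tau$, one can take $K=4\sqrt v$ and $\Delta=v(8/\rho+1/L)$, and on the same event
$$\|\nabla f(x_t)-\lambda_t\|^2=\frac{2-\rho\tau}{4-3\rho\tau}\cdot\frac{\sigma^2}{M}.$$

Lemma 1 and Theorem 1 are proved in Appendices A.1 and A.2. The error does not vanish as $\tau\to0$.

Suppose the step is constant, $\rho\ge L$ and $\epsilon\le L\Delta/27$. Then every rule that returns an iterate needs $M\ge\sigma^2/(2\epsilon)$, even a rule that knows the true residuals. Indeed, for smaller $M$ we can lower the noise until $2\epsilon<v\le3\epsilon$ and apply Theorem 1 with small $\pi$.

For the matching upper bound, consider
$$A=I,\qquad \rho\ge10L,\qquad \tfrac{10}{11}\le\rho\tau\le1.\tag{4}$$
For $L\ge1$ and $\rho\tau<1$, these parameters make the descent constant in [1, Lemma 2] positive. The next lemma is that argument, specialized to (4).

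**Lemma 2.** Under (4),
$$\sum_{t=1}^T\mathbb E\big[R_t+\rho^2\|d_{t-1}\|^2+\rho^2\|x_t-y_t\|^2\big]\le C(\rho\Delta+Tv).$$

**Lemma 3.** If $\epsilon\le L\Delta/32$ and $T\le\Delta/(16\tau\epsilon)$, there is a noise-free problem on $\mathbb R$ with $A=1$ and $g=0$ such that $R(x_t,y,\lambda)\ge4\epsilon$ for all $t\le T$ and all $y,\lambda$.

The proofs are in Appendices A.3 and A.4. For fixed $\rho/L$, a uniformly random iterate therefore requires exactly $M=\Theta(\sigma^2/\epsilon)$ and $T=\Theta(L\Delta/\epsilon)$.

## 3 STOC-ADMM with an Iterate Selected by Residuals

In this section $A=I$, and the output is the iterate at the first minimizer $t^*$ of an observed score. We consider
$$S^{\rm step}_t=\|x_t-x_{t-1}\|^2+\|x_{t-1}-x_{t-2}\|^2,\qquad S^{\rm res}_t=\|x_t-x_{t-1}\|^2+\|x_t-y_t\|^2$$
for $2\le t\le T$. For $k\ge2$ and $k\le t\le T$, we also consider the window score
$$S^{(k)}_t=\sum_{j=t-k+1}^{t}\|x_j-x_{j-1}\|^2+\sum_{j=t-k+2}^{t}\|x_j-y_j\|^2.$$

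The score $S^{\rm res}$ combines the usual dual and primal residuals [2]. The score $S^{\rm step}_t$ is $\theta_{t-1}$ in the main text of [1]. The appendix of [1] places an expectation inside $\theta_t$, which gives a deterministic index that cannot be computed from a run. Our results concern the computable rule.

### 3.1 Complexity Analysis for a Selected Iterate

One might expect two consecutive zero steps at a nonstationary point to require two sampling errors. With a regularizer, one error is enough.

**Lemma 4.** Let (4) hold with $\rho=1$ and $L=\ell$. Let $N\ge2$, and let $S$ be $S^{\rm step}$ or $S^{\rm res}$. There exist

- bounded $C^1$ functions $f,g$ on $\mathbb R$ satisfying Assumptions 2 and 3 with $x_0=0$ and $\Delta=36N$,
- a number $\xi\in(0,4.4]$, and
- a set $J\subset\{2,\dots,5N-1\}$ of size $N-1$,

with the following property. If $t\in J$, $e_0=\dots=e_{t-1}=0$ and $e_t=\xi$, then $S$ first vanishes at index $t+1$. Moreover, $x_{t+1}=x_t$ and $R(x_t,y,\lambda)\ge\ell^6/16$ for all $y,\lambda$.

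**Theorem 2.** Let (4) hold, let $T\ge2$, and select $t^*$ by $S^{\rm step}$ or $S^{\rm res}$.

(a) On every problem,
$$\mathbb ER_{t^*}\le C\Big(\frac{\rho\Delta}{T}+\frac{T\sigma^2}{M}\Big).$$

(b) There is $c>0$, depending only on $\rho/L$, with the following property. Suppose that $\epsilon\le cL\Delta$, and that
$$T\le\frac{cL\Delta}{\epsilon}\qquad\text{or}\qquad M\le\frac{c\,\sigma^2L\Delta}{\epsilon^2}.$$
Then there is a one-dimensional problem on which $\mathbb E\inf_{y,\lambda}R(x_{t^*},y,\lambda)>\epsilon$.

Lemma 4 and Theorem 2 are proved in Appendices B.1 and B.2. For fixed $\rho/L$ and small $\epsilon$, both rules have IFO complexity
$$\Theta\big(\sigma^2L^2\Delta^2/\epsilon^3\big).$$
This exceeds the cost of a random iterate by the factor $L\Delta/\epsilon$. Part (b) concerns the primal point itself, so recomputing $y$ and $\lambda$ does not help. It also holds for $x_{t^*-1}$, which is the point named in [1].

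**Theorem 3.** Let $k\ge2$.

(a) Under (4), if $T\ge2k$ and $t^*$ is selected by $S^{(k)}$, then
$$\mathbb ER_{t^*}\le Ck^2\Big(\frac{\rho\Delta}T+\frac{\sigma^2}M\Big)+\frac{4\sigma^2T^{1/k}}M.$$

(b) Let $\rho\ge L$, $\rho\tau\le1$ and $T\ge k$. Select $t^*$ by any nonnegative score that is zero when $S_t^{(k)}=0$ and positive when $x_t\ne x_{t-1}$. There is $c_k>0$, depending only on $k$, with the following property. Suppose that $\epsilon\le c_kL\Delta$, and that
$$T\le\frac{c_kL\Delta}\epsilon\qquad\text{or}\qquad M\le c_k\frac{\sigma^2}{\epsilon}\Big(\frac{L\Delta}\epsilon\Big)^{1/k}.$$
Then $\mathbb E\inf_{y,\lambda}R(x_{t^*},y,\lambda)>\epsilon$ on some one-dimensional convex problem with $g=0$.

The proof is in Appendix B.3. The two parts match for fixed $k$ and $\rho/L$. A window of length about $\log T$ loses only logarithmic factors against a random iterate.

Part (b) with $k=2$ also covers $S^{\rm step}$. Hence no tuning of $\rho\ge L$ and $\tau$, even as functions of $\epsilon$, brings that rule below $\Omega(\epsilon^{-5/2})$. The examples in this section rely on rare large component gradients, which Assumption 1 permits.

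## 4 STOC-ADMM with an Averaged Multiplier

In this section we keep the iteration unchanged and alter only the output. The matrix $A$ is arbitrary.

**Assumption 4.** The function $g$ is $K$-Lipschitz for some $K>0$, and $g+\frac L2\|\cdot\|^2$ is convex.

After enlarging $L$ if necessary, this covers norms and the SCAD, MCP and log-sum penalties. It includes every regularizer in the experiments of [1].

**Algorithm 2** (averaged multiplier).

1. Set $m=\lceil1/(32\tau L)\rceil$ and draw $t$ uniformly from $\{0,\dots,T-1\}$.
2. Run $t+m+1$ iterations of Algorithm 1.
3. Set $\bar\mu=\frac1m\sum_{j=t+1}^{t+m}\mu_j$.
4. Set $\bar y=\arg\min_y\{g(y)-\langle\bar\mu,y\rangle+4L\|y-Ax_t\|^2\}$.
5. Return $(x_t,\bar y,-\bar\mu)$.

### 4.1 Convergence Analysis for the Averaged Multiplier

Without a rank condition, the primal steps do not control the multiplier steps. We therefore replace the augmented Lagrangian by another potential. Suppose that
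$$\rho\ge320L,\qquad\rho\tau\le\tfrac12.\tag{5}$$
The constants are not optimized. Set $\beta=32L$, $\kappa=\tau/\rho$ and $z_t=(x_t,\mu_t)$, and define
$$\|(x,\mu)\|_Q^2=\|x\|^2-2\tau\langle Ax,\mu\rangle+\kappa\|\mu\|^2.$$
The potential is $\Psi(z)=\min_{u,y}\max_\nu\Phi(z;u,y,\nu)$, where
$$\Phi(z;u,y,\nu)=f(u)+g(y)+\langle\nu,Au-y\rangle+\frac\beta2\|z-(u,\nu)\|_Q^2-\frac{3\beta\kappa}2\|\nu\|^2.$$

The norm is the standard one for primal-dual splitting [15], [16]. The use of an envelope as a potential follows Davis and Drusvyatskiy [11]. Unlike the saddle envelope used in [17], $\Phi$ contains the dual distance with a positive sign. Its last term restores concavity in $\nu$.

**Lemma 5.** Under Assumption 4 and (5), the problem defining $\Psi(z_t)$ has a solution $(\hat u_t,\hat y_t,\hat\nu_t)$. Moreover, $\Psi(z_0)-\inf\Psi\le\Delta+7\beta\kappa K^2$, and
$$\mathbb E\Psi(z_{t+1})\le\mathbb E\Psi(z_t)-\frac{\tau\beta^2}4\mathbb E\|z_t-(\hat u_t,\hat\nu_t)\|_Q^2+39\tau\beta^2\kappa K^2+8\beta\tau^2v.$$

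**Theorem 4.** Under Assumption 4 and (5), for every $M\ge1$ and $T\ge m$, Algorithm 2 satisfies
$$\mathbb ER(x_t,\bar y,-\bar\mu)\le C\Big(\frac\Delta{\tau T}+\frac{\tau L\sigma^2}M+\frac{\tau L^2K^2}\rho\Big).$$

Both results are proved in Appendix C. For $\epsilon\le L\Delta$, take $\tau$ to be a small multiple of $\min\{1/\rho,\ M\epsilon/(L\sigma^2),\ \rho\epsilon/(L^2K^2)\}$. The number of iterations is then
$$O\Big(\frac{\rho\Delta}\epsilon+\frac{L\Delta\sigma^2}{M\epsilon^2}+\frac{L^2K^2\Delta}{\rho\,\epsilon^2}\Big).$$
Thus $M=1$ and any fixed $\rho\ge320L$ give $O(1/\epsilon^2)$. With $M=1$ and $\rho=320L+LK/\sqrt\epsilon$, the IFO complexity is
$$O\Big(\frac{L\Delta\sigma^2}{\epsilon^2}+\frac{L\Delta K}{\epsilon^{3/2}}+\frac{L\Delta}\epsilon\Big).$$

The leading term is optimal. Arjevani et al. [8] consider $L$-smooth functions with initial gap $\Delta$, in sufficiently high dimension, accessed through an unbiased gradient oracle of variance $\sigma^2$. For $\epsilon\le cL\Delta$, they show that every randomized method needs $\Omega(L\Delta\sigma^2/\epsilon^2)$ samples in the worst case to reach $\mathbb E\|\nabla f\|\le\sqrt\epsilon$. This applies here because $R\ge\|\nabla f\|^2/2$ when $g=0$.

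The constant-step example of Theorem 1 satisfies Assumption 4. So a single run can have no accurate iterate and still give an accurate averaged output.

## 5 Conclusion

We have shown that the batch size needed by linearized STOC-ADMM is governed by its output rule. The size $1/\epsilon$ used in [1] cannot be reduced if an iterate is returned. Under (4) with fixed parameters, selecting the smallest steps or residuals raises it to $1/\epsilon^2$. For Lipschitz, weakly convex regularizers, averaging the multipliers lowers it to one and removes the rank condition.

We do not claim that the $K$-dependent term in Theorem 4 is optimal. Varying penalties and increasing or adaptive step sizes are outside the scope of our lower bounds.

## Appendix A: Complexity Analysis for an Arbitrary Iterate

### A.1 Proof of Lemma 1

The number $\phi$ increases with $\alpha$ and multiplies a positive semidefinite matrix, which gives monotonicity. Next,
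$$U_\alpha(0,1)^T=(\alpha,1-\alpha)^T,\qquad U_\alpha(2,-1)^T=(2-3\alpha,\,-3(1-\alpha))^T.$$
The entries $(1,1)$, $(1,2)$ and $(2,2)$ of (3) therefore reduce to
$$\begin{aligned}\phi\,[4-(2-3\alpha)^2]&=3\alpha^2,\\ \phi\,[3(2-3\alpha)(1-\alpha)-2]&=\alpha(1-3\alpha),\\ \phi\,[1-9(1-\alpha)^2]&=\alpha(3\alpha-2).\end{aligned}$$
The brackets equal $4-3\alpha$ times $3\alpha$, $1-3\alpha$ and $3\alpha-2$, respectively. ∎

### A.2 Proof of Theorem 1

Let $\alpha_t=\rho\tau_t$, and work in $\mathbb R^2\times\mathbb R^N$ with $N\ge(MT)^2/\pi$. Choose $p_0,q_0\in\mathbb R^2$ with Gram matrix $v\Sigma_{\alpha_0}$. Set $x_0=p_0/\rho$ and $b=-q_0$. Since $\phi\le1$, we have $\|x_0\|\le\sqrt{2v}/\rho$ and $\|b\|\le\sqrt v$.

The $2N$ components are $\langle b\pm\sigma u_j,x\rangle$, where $u_1,\dots,u_N$ is the standard basis of $\mathbb R^N$. Thus $\nabla f=b$ and Assumption 1 holds. With probability at least $1-\pi$, the $MT$ sampled values of $j$ are distinct. On this event the errors $e_t$ have squared norm $v$, and they are orthogonal to each other and to $\mathbb R^2$.

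On this event, define
$$p_{t+1}=(1-\alpha_t)p_t+\alpha_t(q_t-e_t),\qquad q_{t+1}=q_t-p_{t+1}.\tag{6}$$
By orthogonality, the Gram matrix $\Gamma_t$ of $(p_t,q_t)$ obeys the deterministic recursion
$$\Gamma_{t+1}=U_{\alpha_t}\Gamma_tU_{\alpha_t}^T+v\alpha_t^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
By Lemma 1, $\Gamma_t\succeq v\Sigma_{\alpha_t}$ implies $\Gamma_{t+1}\succeq v\Sigma_{\alpha_t}\succeq v\Sigma_{\alpha_{t+1}}$. Hence $\|q_t\|^2\ge v/2$ for all $t\le T$.

Choose $K\ge\sqrt v+\max_{t<T}\|p_t-q_t\|$. The right side is deterministic, because it depends only on the $\Gamma_t$. Since $K\ge\|b\|$, the point $0$ minimizes $F$.

We claim that $\rho x_t=p_t$ and $\lambda_t-b=q_t$. This holds at $t=0$. If it holds at $t$, then $\|\rho x_t-\lambda_t\|\le K$, so $y_{t+1}=0$ and $\mu_t=p_t-q_t-b$. Steps 3 and 4 then become (6), which proves the claim and the lower bound.

For a constant step, $\Gamma_t=v\Sigma_\alpha$ for all $t$. Hence
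$$\|q_t\|^2=v\,\frac{1+\phi}2=v\,\frac{2-\alpha}{4-3\alpha},\qquad \|p_t-q_t\|^2=v\,\frac{1+9\phi}2\le5v.$$
So $K=4\sqrt v$ is admissible. Finally, $F(x_0)\le5\sqrt v\,\|x_0\|\le8v/\rho$ and $\|b\|^2/L\le v/L$. ∎

### A.3 Proof of Lemma 2

Let $h=1/(\rho\tau)-1\in[0,\frac1{10}]$ and $\omega_t=\lambda_t-\nabla f(x_t)$. By (2) and step 3, $\lambda_{t+1}=G_t+\rho hd_t$. Therefore
$$\|\omega_{t+1}\|\le\|e_t\|+\tfrac\rho5\|d_t\|,\tag{7}$$
$$\rho\|x_{t+1}-y_{t+1}\|=\|\lambda_{t+1}-\lambda_t\|\le\|\omega_t\|+\|e_t\|+\tfrac\rho{10}\|d_t\|.\tag{8}$$
Also, (2) and $L\le\rho$ give
$$R_t\le\|\omega_t\|^2+\rho^2\|d_{t-1}\|^2+\rho^2\|x_t-y_t\|^2.\tag{9}$$

Put $y_0=x_0$ and $\mathcal L_t=\mathcal L_\rho(x_t,y_t,\lambda_t)$. Step 2 does not increase $\mathcal L_\rho$. The function $\mathcal L_\rho(\cdot,y_{t+1},\lambda_t)$ is $(L+\rho)$-smooth, with gradient $-d_t/\tau-e_t$ at $x_t$. So step 3 changes it by at most
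$$-0.45\rho\|d_t\|^2-\langle e_t,d_t\rangle\le-0.4\rho\|d_t\|^2+5\|e_t\|^2/\rho.$$
Step 4 adds $\|\lambda_{t+1}-\lambda_t\|^2/\rho$. By (8),
$$\rho(\mathcal L_{t+1}-\mathcal L_t)\le-0.36\rho^2\|d_t\|^2+9\|e_t\|^2+2\|\omega_t\|^2.$$
By (7), the sequence $V_t=\rho\mathcal L_t+2\|\omega_t\|^2$ then satisfies
$$V_{t+1}-V_t\le-0.2\rho^2\|d_t\|^2+13\|e_t\|^2.$$

Smoothness of $f$ gives
$$\mathcal L_t\ge F(y_t)-\langle\omega_t,x_t-y_t\rangle+0.45\rho\|x_t-y_t\|^2,$$
so $V_t\ge\rho\inf F$. Since $V_0\le\rho\inf F+\rho\Delta$, we obtain
$$\rho^2\sum_{t<T}\mathbb E\|d_t\|^2\le5\rho\Delta+65Tv.$$
The lemma follows from (7)–(9) and $\|\omega_0\|^2\le L\Delta$. ∎

### A.4 Proof of Lemma 3

Let $\gamma=\sqrt{8\epsilon}$, $X=\Delta/(2\gamma)$, $x_0=0$, $g=0$, and
$$f'(x)=-\gamma\exp\big(-L\max\{x-X,0\}/\gamma\big).\tag{10}$$
Then $f$ is convex and $L$-smooth. Assumption 3 holds because $\gamma X+2\gamma^2/L\le\Delta$. For $x\le X$,
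$$R(x,y,\lambda)\ge(\gamma+\lambda)^2+\lambda^2\ge\gamma^2/2=4\epsilon.$$
Since $\mu_t=0$, we have $x_t=t\tau\gamma\le X$ for $t\le\Delta/(16\tau\epsilon)$. ∎

## Appendix B: Complexity Analysis for a Selected Iterate

### B.1 Proof of Lemma 4

Let $h=1/\tau-1$, $a=\ell+h$ and $\zeta=2a/(1+a+h)$. Then $\ell,h\le\frac1{10}$ and $\ell\le a\le\zeta\le\frac13$.

If $y\mapsto y+g'(y)$ is an increasing bijection, Algorithm 1 reads
$$\begin{gathered}y_{t+1}+g'(y_{t+1})=x_t-\lambda_t,\qquad \mu_t=g'(y_{t+1}),\\ (1+h)d_t=-G_t-\mu_t,\qquad \lambda_{t+1}=G_t+hd_t.\end{gathered}\tag{11}$$

*The orbit.* Let $f'(x)=\ell\operatorname{dist}(x,8\mathbb Z)$ on $[0,8N]$, and $f'=0$ elsewhere. Consider the following values.

| $t$ | $x_t$ | $f'(x_t)$ | $d_t$ | $\lambda_t$ | $\mu_t$ | $y_{t+1}$ |
|---|---|---|---|---|---|---|
| 0 | $0$ | $0$ | $4$ | $0$ | $-4(1+h)$ | $4+4h$ |
| 1 | $4$ | $4\ell$ | $2$ | $4h$ | $-4\ell-2(1+h)$ | $6+4\ell-2h$ |
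| 2 | $6$ | $2\ell$ | $2-\zeta$ | $4\ell+2h$ | $-2\ell-(1+h)(2-\zeta)$ | $8-2\ell-(1+h)\zeta$ |
| 3 | $8-\zeta$ | $\ell\zeta$ | $\zeta$ | $(1+a)\zeta$ | $-(1+a)\zeta$ | $8-\zeta$ |
| 4 | $8$ | $0$ | $0$ | $a\zeta$ | $0$ | $8-a\zeta$ |

Repeat the table $N$ times, adding $8$ to $x$ and $y$ at each repetition. Let $g'$ interpolate linearly the point $(-a\zeta,0)$ and the points $(y_{t+1},\mu_t)$ for $0\le t<5N$. Set $g'=0$ outside their range.

The nodes $y_{t+1}$ increase strictly. So do the values $y_{t+1}+\mu_t=x_t-\lambda_t$, which over one period are
$$0<4-4h<6-4\ell-2h<8-(2+a)\zeta<8-a\zeta<8.$$
Hence $y+g'(y)$ is an increasing bijection. Each row satisfies (11) with $G_t=f'(x_t)$; the value of $\lambda_3$ uses $2a-h\zeta=(1+a)\zeta$. The table is therefore the noise-free trajectory.

Both functions are bounded, $f(0)=\inf f$ and $f'(0)=0$. Also $|g'|\le4.4$, and $g'$ vanishes outside an interval of length $8N$. So Assumption 3 holds with $\Delta=36N$.

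*One error gives a zero score.* Both scores are positive along the table: no two consecutive steps vanish, and the zero step in row 4 has $x_5-y_5=a\zeta>0$. By (11), an error equal to $1+h$ times the tabulated step makes that step zero.

- For $S^{\rm step}$, take $J=\{5j:1\le j<N\}$ and $\xi=4(1+h)$. The error gives $d_t=d_{t-1}=0$.
- For $S^{\rm res}$, take $J=\{5j+3:1\le j<N\}$ and $\xi=(1+h)\zeta$. The error gives $x_{t+1}=x_t=y_{t+1}$.

*The selected point is not stationary.* We claim that in both cases
$$|y-x_t|\le\ell^2/4\quad\Longrightarrow\quad|f'(x_t)+g'(y)|\ge\ell^2/4.$$

In the first case $f'(x_t)=0$. On $[x_t-a\zeta,\ x_t+4+4h]$, the function $g'$ starts at zero and has slope at most $-\frac12$. Since $a\zeta\ge\ell^2$, the claim follows.

In the second case $f'(x_t)\le\zeta/10$ and $g'(x_t)\le-\zeta$. On $[x_t-2\ell,x_t]$ we have $g'\le-\zeta$. To the right of $x_t$, $g'$ rises linearly to zero over a length $(1-a)\zeta\ge0.8\zeta$. So $g'(y)\le-2\zeta/3$ when $|y-x_t|\le\ell^2/4$, and the claim follows again.

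Consequently, for all $y$ and $\lambda$,
$$R(x_t,y,\lambda)\ge\ell^2(x_t-y)^2+\tfrac12\big(f'(x_t)+g'(y)\big)^2\ge\ell^6/16.\qquad∎$$

### B.2 Proof of Theorem 2

(a) By (7)–(9), either score satisfies
$$R_t\le C\big(\rho^2S_t+\|e_{t-1}\|^2+\|e_{t-2}\|^2\big).$$
The smallest score is at most the average score, so Lemma 2 gives $\rho^2\mathbb ES_{t^*}\le C(\rho\Delta/T+v)$. The two error terms at $t^*$ sum to at most $\sum_{t<T}\|e_t\|^2$, whose mean is at most $Tv$.

(b) Lemma 3 covers $T\le\rho\Delta/(16\epsilon)$, so assume that $T$ is larger. Set
$$\ell=L/\rho,\qquad\gamma^2=1000\,\epsilon/\ell^6,\qquad N=\lfloor\rho\Delta/(36\gamma^2)\rfloor.$$
Then $T\ge5N$, and $N\ge2$ if $c$ is small.

Take the functions of Lemma 4 and rescale each by $\varphi\mapsto(\gamma^2/\rho)\,\varphi(\rho\,\cdot/\gamma)$. This multiplies primal variables by $\gamma/\rho$, gradients and multipliers by $\gamma$, and $R$ by $\gamma^2$. Assumptions 2 and 3 now hold with $L$ and $\Delta$.

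Use $n=10NM$ components. Two of them are $f(x)\pm M\gamma\xi x$, and the rest equal $f$. The variance is $2M^2\gamma^2\xi^2/n\le4M\gamma^2/N$. For small $c$, the bound on $M$ makes this at most $\sigma^2$.

Consider the event that exactly one of the first $5NM$ draws is exceptional, that it has the plus sign, and that it occurs in an iteration from $J$. Its probability is
$$\frac{(N-1)M}n\Big(1-\frac1{5NM}\Big)^{5NM-1}\ge\frac1{20e}\ge\frac1{60}.$$
On this event the first minimizer of the score is the index given by Lemma 4. Hence
$$\mathbb E\inf_{y,\lambda}R(x_{t^*},y,\lambda)\ge\frac{\gamma^2\ell^6}{960}>\epsilon.\qquad∎$$

The convention for ties is inessential. Append a noise-free, unregularized coordinate whose loss is a concave quadratic along the trajectory, started very near its maximum. This adds a small, strictly increasing term to either score, so the first zero above becomes the unique minimizer.

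### B.3 Proof of Theorem 3

(a) Let $t-k<j\le t$. By (7), the identity in (8) and the Cauchy–Schwarz inequality,
$$\|\omega_t\|\le\|\omega_j\|+\sum_{i=j+1}^t\big(\rho\|x_i-y_i\|+L\|d_{i-1}\|\big)\le\|e_{j-1}\|+\rho\sqrt{2kS_t^{(k)}}.$$
With (9), this gives $R_t\le2Z+(4k+1)\rho^2S_t^{(k)}$, where
$$Z=\max_{k\le t\le T}\ \min_{t-k<j\le t}\|e_{j-1}\|^2.$$
Lemma 2 and $T\ge2k$ give $\rho^2\mathbb ES_{t^*}^{(k)}\le Ck(\rho\Delta/T+v)$.

Applying Markov's inequality conditionally $k$ times and taking a union bound yields $\mathbb P(Z>u)\le T(v/u)^k$. Integrating the minimum of this bound and $1$ gives
$$\mathbb EZ\le\frac k{k-1}\,vT^{1/k}\le2vT^{1/k}.$$

(b) Lemma 3 covers the condition on $T$. For the condition on $M$, use the problem (10) with $n=\max\{2M,\lceil2M^2\gamma^2/\sigma^2\rceil\}$ components. Two of them are $f(x)\pm M\gamma x$, and the rest equal $f$.

Assumption 1 holds. The errors are independent, lie in $\gamma\mathbb Z$, and satisfy $\mathbb E|e_t|\le2M\gamma/n\le\gamma$. Moreover,
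$$p:=\mathbb P(e_t=\gamma)\ge\frac Mn\Big(1-\frac2n\Big)^{M-1}\ge\frac19\min\Big\{1,\frac{\sigma^2}{8M\epsilon}\Big\}.$$
Since $g=0$, we have $d_t=-\tau(f'(x_t)+e_t)$. By (2) and step 4, $x_j-y_j=d_{j-1}-d_{j-2}$ for $j\ge2$. So $k$ consecutive zero steps make $S^{(k)}$ zero.

Let $N=\lfloor\Delta/(128\tau\epsilon)\rfloor$. Then $\mathbb E\sum_{t<N}|d_t|\le2N\tau\gamma\le X/4$. Thus $x_0,\dots,x_N\le X$ with probability at least $3/4$. If $T\le N$, this proves the claim.

Otherwise, divide the first $N$ iterations into $\lfloor N/k\rfloor$ disjoint runs of length $k$. For small $c_k$, the hypotheses and $\tau\le1/L$ give
$$\lfloor N/k\rfloor\,p^k\ge\frac{L\Delta}{256k\epsilon}\,p^k\ge2.$$
So with probability at least $1-e^{-2}>3/4$, all errors in some run equal $\gamma$. With probability at least $1/2$ both events occur, and then the smallest score is zero.

In that case $d_{t^*-1}=0$, so $f'(x_{t^*})\in\gamma\mathbb Z$. By (10), this forces $x_{t^*}\le X$. The expected residual is therefore at least $2\epsilon$. ∎

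## Appendix C: Convergence Analysis for the Averaged Multiplier

For $z=(x,\mu)$, write $[z]_1=x-\tau A^T\mu$ and $[z]_2=\kappa\mu-\tau Ax$. Then
$$\langle z,(x',\mu')\rangle_Q=\langle[z]_1,x'\rangle+\langle[z]_2,\mu'\rangle.$$
Completing the square in two ways gives
$$\|z\|_Q^2=\|x\|^2-\rho\tau\|Ax\|^2+\|[z]_2\|^2/\kappa=\|[z]_1\|^2+\kappa\|\mu\|^2-\tau^2\|A^T\mu\|^2.$$
Under (5), it follows that
$$\|x\|^2\le2\|z\|_Q^2,\qquad\|[z]_1\|^2\le\|z\|_Q^2,\qquad\|[z]_2\|^2\le\kappa\|z\|_Q^2.\tag{12}$$
Condition (5) also gives $\tau\beta\le1/20$ and $\beta^2\kappa\le1/200$.

Put $\chi=\sqrt\kappa K$, and recall that all subgradients of $g$ have norm at most $K$. Let $\delta_j=z_{j+1}-z_j$. Steps 2 and 3 and (2) give
$$[\delta_j]_1=-\tau(G_j+A^T\mu_{j+1}),\qquad[\delta_j]_2=\tau(Ax_{j+1}-y_{j+2}).\tag{13}$$

### C.1 Proof of Lemma 5

*Step 1: bounds on $\Psi$.* The function $\Phi$ is quadratic in $\nu$, with Hessian $-2\beta\kappa I$. Taking $\nu$ of norm $2K$ in the direction of $Au-y$ gives
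$$\max_\nu\Phi\ge F(u)+K\|Au-y\|+\tfrac\beta4\|x-u\|^2-6\beta\chi^2.$$
So the outer minimum is attained, and $\Psi\ge\inf F-6\beta\chi^2$. Taking $u=x_0$ and $y=Ax_0$ gives $\Psi(z_0)\le F(x_0)+\beta\chi^2$.

*Step 2: optimality conditions.* Fix $t$ and drop it from $(\hat u_t,\hat y_t,\hat\nu_t)$. Set
$$\hat z=(\hat u,\hat\nu),\qquad w=z_t-\hat z,\qquad r=\|w\|_Q,\qquad r_j=\|z_j-\hat z\|_Q.$$
Optimality in $y$, $u$ and $\nu$ gives $\hat\nu\in\partial g(\hat y)$ and
$$a:=\nabla f(\hat u)+A^T\hat\nu=\beta[w]_1,\qquad b:=\hat y-A\hat u=-\beta[w]_2-3\beta\kappa\hat\nu.$$
In particular,
$$\|b\|^2\le\beta^2\kappa(r+3\chi)^2\le(r^2+\chi^2)/20.\tag{14}$$

*Step 3: one iteration.* For $j\ge t$, define
$$s_j=\langle y_{j+2}-\hat y,\ \mu_{j+1}-\hat\nu\rangle+\tfrac{3L}2\|y_{j+2}-\hat y\|^2.$$
Weak convexity gives $s_j\ge0$. When we substitute (13), the terms $\langle A(x_{j+1}-\hat u),\mu_{j+1}-\hat\nu\rangle$ cancel, and
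$$\begin{aligned}\langle\delta_j,z_{j+1}-\hat z\rangle_Q+\tau s_j={}&-\tau\langle G_j-\nabla f(\hat u),x_{j+1}-\hat u\rangle\\&-\tau\big[\langle a,x_{j+1}-\hat u\rangle+\langle b,\mu_{j+1}-\hat\nu\rangle\big]\\&+\tfrac32\tau L\|y_{j+2}-\hat y\|^2.\end{aligned}$$

By smoothness, (12) and Young's inequality, the first line on the right is at most
$$\tau L\big(3r_j^2+\|\delta_j\|_Q^2\big)+\tfrac1{16}\|\delta_j\|_Q^2+\eta_j,\qquad\text{where }\eta_j=8\tau^2\|e_j\|^2-\tau\langle e_j,x_j-\hat u\rangle.$$
The conditional mean of $\eta_j$ is at most $8\tau^2v$, because $\hat u$ is determined by $z_t$.

The bracket in the second line equals
$$\beta\langle w,z_{j+1}-\hat z\rangle_Q-\beta\langle2[w]_2+3\kappa\hat\nu,\ \mu_{j+1}-\hat\nu\rangle.$$
The last inner product is at most $4r\chi+6\chi^2\le r^2/8+38\chi^2$. Also $|\langle w,\delta_j\rangle_Q|\le r^2/8+2\|\delta_j\|_Q^2$. So the second line is at most
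$$\tau\beta\big(-\langle w,z_j-\hat z\rangle_Q+\tfrac14r^2+2\|\delta_j\|_Q^2+38\chi^2\big).$$

For the third line, (13) gives $y_{j+2}-\hat y=A(x_{j+1}-\hat u)-[\delta_j]_2/\tau-b$. By (12) and $\rho\tau\le\frac12$, its norm is at most $\sqrt2\,r_j+2\|\delta_j\|_Q/\sqrt{\rho\tau}+\|b\|$. By (14), the third line is at most
$$9\tau Lr_j^2+\frac{18L}\rho\|\delta_j\|_Q^2+\tau L(r^2+\chi^2).$$

The coefficients of $\|\delta_j\|_Q^2$ sum to at most $\frac1{640}+\frac1{16}+\frac1{10}+\frac{18}{320}<\frac14$. Using $\beta=32L$, we conclude that
$$\begin{aligned}&\langle\delta_j,z_{j+1}-\hat z\rangle_Q-\tfrac14\|\delta_j\|_Q^2+\tau s_j\\&\qquad\le\tau\beta\Big(-\langle w,z_j-\hat z\rangle_Q+\tfrac38r_j^2+\tfrac38r^2+39\chi^2\Big)+\eta_j.\end{aligned}\tag{15}$$

*Step 4: descent.* We have $\Phi(z_t;\hat u,\hat y,\nu)=\Psi(z_t)-\beta\kappa\|\nu-\hat\nu\|^2$. Expanding the $Q$-norm gives
$$\begin{aligned}\Phi(z_{t+1};\hat u,\hat y,\nu)={}&\Psi(z_t)+\beta\langle\delta_t,z_{t+1}-\hat z\rangle_Q-\tfrac\beta2\|\delta_t\|_Q^2\\&-\beta\langle[\delta_t]_2,\nu-\hat\nu\rangle-\beta\kappa\|\nu-\hat\nu\|^2.\end{aligned}$$
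By (12), the last two terms sum to at most $\beta\|\delta_t\|_Q^2/4$ for every $\nu$. Hence
$$\Psi(z_{t+1})\le\Psi(z_t)+\beta\Big(\langle\delta_t,z_{t+1}-\hat z\rangle_Q-\tfrac14\|\delta_t\|_Q^2\Big).$$
Now apply (15) with $j=t$, where $\langle w,z_t-\hat z\rangle_Q=r_t^2=r^2$, and take expectations. ∎

### C.2 Proof of Theorem 4

Fix $t$ and keep the notation of Appendix C.1. Let $\mathbb E_t$ denote expectation given the batches drawn before iteration $t$, and set
$$W=r^2+39\chi^2+8\tau v/\beta.$$
We first show that $\mathbb E_tR(x_t,\bar y,-\bar\mu)\le C\beta^2W$.

*Step 1: stability during averaging.* We have
$$\tfrac12(r_{j+1}^2-r_j^2)=\langle\delta_j,z_{j+1}-\hat z\rangle_Q-\tfrac12\|\delta_j\|_Q^2$$
and $|\langle w,z_j-\hat z\rangle_Q|\le(r^2+r_j^2)/2$. So (15) gives
$$\mathbb E_tr_{j+1}^2+2\tau\,\mathbb E_ts_j\le(1+2\tau\beta)\,\mathbb E_tr_j^2+2\tau\beta W.\tag{16}$$
Since $1\le m\tau\beta\le1.05$ and $r^2\le W$, iterating (16) gives $\mathbb E_tr_j^2+W\le2e^{2.1}W$ for $t\le j\le t+m$. Thus $\mathbb E_tr_j^2\le16W$.

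Let $\bar s=\frac1m\sum_{j=t}^{t+m-1}s_j$. The triangle inequality and a summation of (16) now give
$$\mathbb E_t\|z_j-z_t\|_Q^2\le25W\quad(t\le j\le t+m),\qquad\mathbb E_t\bar s\le19\beta W.\tag{17}$$

*Step 2: the gradient residual.* Summing the first identity in (13) gives
$$\nabla f(x_t)+A^T\bar\mu=-\frac{[z_{t+m}-z_t]_1}{m\tau}+\frac1m\sum_{j=t}^{t+m-1}\big(\nabla f(x_t)-\nabla f(x_j)\big)-\frac1m\sum_{j=t}^{t+m-1}e_j.$$
By (12) and (17), the first two terms have second moments at most $25\beta^2W$ and $50L^2W$. The errors are martingale differences, so the third has second moment at most $v/m\le\beta^2W/8$. Hence
$$\mathbb E_t\|\nabla f(x_t)+A^T\bar\mu\|^2\le C\beta^2W.$$

*Step 3: the other two residuals.* For any $y$, weak convexity gives
$$\begin{aligned}g(y)&\ge g(y_{j+2})+\langle\mu_{j+1},y-y_{j+2}\rangle-\tfrac L2\|y-y_{j+2}\|^2,\\ g(y_{j+2})&\ge g(\hat y)+\langle\hat\nu,y_{j+2}-\hat y\rangle-\tfrac L2\|y_{j+2}-\hat y\|^2.\end{aligned}$$
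Add these, use $\|y-y_{j+2}\|^2\le2\|y-\hat y\|^2+2\|y_{j+2}-\hat y\|^2$, and average over $j$. The result is
$$g(y)\ge g(\hat y)+\langle\bar\mu,y-\hat y\rangle-L\|y-\hat y\|^2-\bar s.$$
Take $y=\bar y$, and compare $\bar y$ with $\hat y$ in step 4 of Algorithm 2. This yields
$$4L\|\bar y-Ax_t\|^2\le4L\|\hat y-Ax_t\|^2+L\|\bar y-\hat y\|^2+\bar s,$$
and therefore
$$\|\bar y-Ax_t\|^2\le3\|\hat y-Ax_t\|^2+\frac{\bar s}{2L}.$$
By (12) and (14), $\|\hat y-Ax_t\|^2\le2\|b\|^2+4r^2\le5W$. With (17), this gives $\mathbb E_t\|\bar y-Ax_t\|^2\le CW$.

Optimality of $\bar y$ gives $\operatorname{dist}(\bar\mu,\partial g(\bar y))\le8L\|\bar y-Ax_t\|$. Together with Step 2, we obtain $\mathbb E_tR(x_t,\bar y,-\bar\mu)\le C\beta^2W$.

*Step 4: averaging over $t$.* Summing the inequality of Lemma 5 and using $\tau T\ge1/\beta$ gives
$$\frac{\beta^2}T\sum_{t<T}\mathbb E\|z_t-(\hat u_t,\hat\nu_t)\|_Q^2\le\frac{4\Delta}{\tau T}+184\beta^2\chi^2+32\beta\tau v.$$
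So for uniformly random $t$,
$$\beta^2\,\mathbb EW\le C\Big(\frac\Delta{\tau T}+\tau Lv+\frac{\tau L^2K^2}\rho\Big),$$
which proves the theorem. ∎
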